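\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\FLew}{\ensuremath{\mathrm{FL_{ew}}}}
\newcommand{\alg}[1]{\ensuremath{\mathcal{#1}}}
\newcommand{\Alg}[1]{\ensuremath{\mathbb{#1}}}
\newcommand{\Bool}{\ensuremath{\{0,1\}_{\mathrm B}}}
\newcommand{\Lthree}{\ensuremath{\mbox{\rm\L}_3}}
\newcommand{\SAT}{\ensuremath{\mathrm{SAT}}}
\newcommand{\SATmin}{\ensuremath{\mathrm{SAT_{min}}}}
\newcommand{\TEST}{\ensuremath{\mathrm{TEST}}}
\newcommand{\NP}{\ensuremath{\mathrm{NP}}}
\newcommand{\uu}{\mathsf{u}}
\newcommand{\vv}{\mathsf{v}}
\newcommand{\zero}{\mathsf{zero}}
\newcommand{\last}{\mathsf{last}}
\newcommand{\ite}{\mathrm{if}}

\begin{document}

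\title{The least nonclassical satisfiability problem\\ for $\FLew$-algebras is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hanikov\'a and Savick\'y showed that an $\FLew$-chain satisfies some classically unsatisfiable term iff it satisfies $(\neg x\to x)\wedge\neg(x^3)$. We call a term with this property a \emph{test} and ask which terms are tests. We prove that this is undecidable, already for terms in one variable, over every class of $\FLew$-algebras that contains the finite $3$-potent chains. The problem is $\Sigma_1$-complete for chains and for all $\FLew$-algebras, and $\Pi_1$-complete for the finite members of either class. The sets of satisfiable terms of $\FLew$-algebras that differ from the classical one have a least element under inclusion, and it is $\Sigma_1$-complete as well. The bound on potency is optimal: for $2$-potent algebras the least such set is $\NP$-complete. Further, we show that unification with one parameter and one unknown is undecidable in every variety of $\FLew$-algebras that contains the finite $3$-nilpotent chains.
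\end{abstract}

\section{Introduction}

This work is concerned with the border between classical and nonclassical term satisfiability in $\FLew$-algebras. For such an algebra $\alg A$, let $\SAT(\alg A)$ be the set of terms that take the value $1$ under some assignment in $\alg A$. This set includes $\SAT(\Bool)$, where $\Bool$ is the two-element Boolean algebra. We call $\alg A$ \emph{nonclassical} if the inclusion is strict.

Hanikov\'a and Savick\'y \cite{HS} proved that $\alg A$ is nonclassical iff it has no homomorphism onto $\Bool$. For chains they found a much simpler criterion \cite[Theorem~5.1]{HS}: a chain is nonclassical iff it satisfies the term
$$\tau(x)=(\neg x\to x)\wedge\neg(x^3).$$
They also showed that the sets $\SAT(\alg A)$ are $\NP$-hard for nontrivial $\alg A$, and that there are continuum many of them, so that most are undecidable.

One may try to improve the criterion in two ways: by dropping linearity, and by describing all the terms that can take the place of $\tau$. The first is possible (Theorem~\ref{th:tau}). As a consequence, one of the nonclassical satisfiability problems is included in all the others. It belongs to the algebra $\alg F$ with one generator $x$ and the two relations $\neg x\le x$ and $x^3=0$. This problem is the only direct successor of Boolean satisfiability, and the second improvement amounts to describing it. Our main result shows that there is no decidable description.

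\medskip\noindent{\bf Main theorem} (Theorem~\ref{th:main}).
{\it From a two-counter machine $M$ one can compute a classically unsatisfiable term $\psi_M$ in one variable with the following properties. If $M$ rejects, then $\psi_M$ is satisfiable in every nonclassical $\FLew$-algebra. If $M$ accepts, then $\psi_M$ is not satisfiable in some finite nonclassical chain with the identity $x^3\approx x^4$.}
\medskip

Thus it is undecidable whether a one-variable term can replace $\tau$, over any class of algebras between the finite $3$-potent chains and the whole variety. Neither the number of variables nor the exponent $3$ can be lowered.

Let us compare this with earlier work. The satisfiability problems that have been classified for particular infinite algebras are typically $\NP$-complete. This holds for the standard MV-algebra \cite{Mundici}, for the nontrivial weakly contractive algebras \cite{HS} and, outside $\FLew$, for the semantics of unbounded {\L}ukasiewicz logic \cite{HJ}. The undecidable examples in \cite{HS} are infinitely generated algebras that encode an undecidable set of primes, whereas $\alg F$ is finitely presented. Counter machines are a familiar means of proving word problems undecidable in residuated lattices (see \cite{GSJ}). That route is closed here, since the universal theory of $\FLew$-algebras is decidable \cite{BvA}; deducibility is in fact \textsc{Tower}-complete \cite{Tanaka}. In particular, $\alg F$ has a decidable word problem.

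Our proof passes through unification with parameters, which is decidable for Heyting algebras \cite{Rybakov}. We show that one parameter and one unknown make it undecidable for $\FLew$-algebras and for MTL-algebras (Corollary~\ref{cor:unif}). For unification types in varieties of $\FLew$-algebras, see \cite{AU}.

Three ideas in the proof are borrowed. Separating grids that cannot be labelled from those that can be labelled periodically goes back to Gurevich and Koryakov \cite{GK}. Open formulas are translated into terms as in discriminator varieties \cite{McKenzie,Burris}. Finitely many substitution instances are merged into one by selecting the first that fails, as in Wolter and Zakharyaschev \cite{WZ} and, recently, in Pawlowski's proof that unification in the modal logic K is undecidable \cite{Pawlowski}. The main work lies in using these ideas in algebras that have no discriminator, and then in disposing of the parameter without adding a variable.

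\medskip
{\bf Paper structure overview.}
Section~\ref{s:prelim} fixes notation. Section~\ref{s:tests} proves a lemma on filters and extends the criterion to all $\FLew$-algebras. Section~\ref{s:machines} represents computations in finite chains. Section~\ref{s:unif} turns the representation into an equation with one parameter and one unknown (Theorem~\ref{th:param}). Section~\ref{s:elim} removes the parameter and proves the main theorem. Section~\ref{s:cons} derives the complexity results (Theorem~\ref{th:complexity}) and shows that the bound on potency is optimal (Theorem~\ref{th:2potent}).

\section{Preliminaries}
\label{s:prelim}

Our reference for the algebraic facts in this section is \cite{GJKO}.

\begin{definition}
An $\FLew$-algebra is an algebra $\alg A=\langle A,\cdot,\to,\wedge,\vee,0,1\rangle$ such that $\langle A,\wedge,\vee,0,1\rangle$ is a bounded lattice, $\langle A,\cdot,1\rangle$ is a commutative monoid, and $u\cdot v\le w$ iff $u\le v\to w$ for all $u,v,w\in A$.
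\end{definition}

We write $uv$ for $u\cdot v$, $\neg u$ for $u\to 0$, and $u\equiv v$ for $(u\to v)(v\to u)$. Among the binary symbols, multiplication binds most strongly and $\to$ most weakly. Multiplication distributes over joins, $uv\le u\wedge v$, and $u\le v$ iff $u\to v=1$. A finite system of inequalities $\varphi_i\le\psi_i$ is therefore equivalent to the single equation $\bigwedge_i(\varphi_i\to\psi_i)\approx 1$. If there is a homomorphism from $\alg A$ to $\alg B$, then $\SAT(\alg A)\subseteq\SAT(\alg B)$.

A \emph{chain} is a linearly ordered $\FLew$-algebra. The chains generate the variety of MTL-algebras. An algebra is \emph{$k$-potent} if $u^k=u^{k+1}$ for all $u$, and \emph{$k$-nilpotent} if $u^k=0$ for all $u\ne1$. A finite linear order with an order-preserving commutative monoid operation, whose unit is the top element, determines a chain: $u\to v$ is the greatest $w$ with $uw\le v$.

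A \emph{filter} is a nonempty upper set $U$ closed under multiplication. It determines a quotient $\alg A/U$, in which $u/U=1$ iff $u\in U$, and $u/U\le v/U$ iff $u\to v\in U$.

\begin{fact}\label{f:lip}
Let the variable $y$ occur at most $N$ times in a term $\varphi(y,\bar z)$. If $g\le u\to v$ and $g\le v\to u$ in an $\FLew$-algebra, then $g^N\varphi(u,\bar w)\le\varphi(v,\bar w)$ for all $\bar w$.
\end{fact}

This follows by induction on $\varphi$, using the symmetry between $u$ and $v$ for the antecedent of an implication.

A \emph{nucleus} on $\alg A$ is a closure operator $\nu$ such that $u\,\nu(v)\le\nu(uv)$ for all $u,v$.

\begin{fact}\label{f:nucleus}
The fixed points of a nucleus $\nu$ form an $\FLew$-algebra $\alg A_\nu$. It inherits $\wedge$, $\to$ and $1$ from $\alg A$. Its product, join and least element are $\nu(uv)$, $\nu(u\vee v)$ and $\nu(0)$.
\end{fact}

A \emph{machine} is a deterministic two-counter machine with a finite set $Q$ of states. It starts in a state $q_0$ with both counters at zero. It \emph{accepts} if it reaches the state $q_{\rm acc}$ and \emph{rejects} if it reaches $q_{\rm rej}$. Each state $q$ other than these two halting states has one instruction, of one of the following kinds, where $k\in\{1,2\}$:
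\begin{itemize}
\item $\mathrm{inc}(k,q')$: increment counter $k$ and go to $q'$;
\item $\mathrm{dec}(k,q',q'')$: if counter $k$ is zero, go to $q'$; otherwise decrement it and go to $q''$.
\end{itemize}
By Minsky's simulation \cite{Minsky}, the accepting and the rejecting machines form an effectively inseparable pair. With Myhill's theorem on creative sets (see \cite{Rogers}), this gives the next statement. Completeness for $\Sigma_1$ and $\Pi_1$ refers to many-one reductions.

\begin{fact}\label{f:insep}
Let $C$ be a set of machines containing all the rejecting machines and no accepting one. Then $C$ is undecidable. If $C$ is in $\Sigma_1$, it is $\Sigma_1$-complete, and if it is in $\Pi_1$, it is $\Pi_1$-complete.
\end{fact}

\section{Tests for classical satisfiability}
\label{s:tests}

This section introduces the sets of terms to be classified and proves our main algebraic tool.

\begin{definition}
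Let $\Alg K$ be a class of $\FLew$-algebras containing $\Bool$.
\begin{itemize}
\item A term $\varphi$ is a \emph{test} for $\Alg K$ if, for each $\alg A\in\Alg K$, we have $\varphi\in\SAT(\alg A)$ iff $\alg A$ is nonclassical. The set of tests for $\Alg K$ is denoted $\TEST(\Alg K)$.
\item $\SATmin(\Alg K)$ is the set of terms satisfiable in every nonclassical member of $\Alg K$.
\end{itemize}
\end{definition}

Clearly $\TEST(\Alg K)=\SATmin(\Alg K)\setminus\SAT(\Bool)$.\footnote{The trivial algebra satisfies every term and counts as nonclassical. Its presence in $\Alg K$ affects neither set.}

\begin{definition}
Let $\alg A$ be an $\FLew$-algebra and $m\in A$. An \emph{$m$-point} is a filter $U$ such that $m\notin U$ and, for each $u\in A$, either $u\in U$ or $u\to m\in U$.
\end{definition}

Equivalently, $m/U$ is the greatest element of $\alg A/U$ distinct from $1$. In particular, the $0$-points are the filters whose quotient is $\Bool$. The next lemma shows that if an element lies in no $m$-point, this is witnessed by two inequalities of a fixed form.

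\begin{lemma}\label{l:halving}
Let $\alg A$ be an $\FLew$-algebra and $m,h\in A$. If no $m$-point contains $h$, then there is $e\in A$ such that
$$e^2\le m\qquad\mbox{and}\qquad \bigl(h\wedge(e\to m)\bigr)^3\le m .$$
\end{lemma}

\begin{proof}
Write $u^*$ for $u\to m$ and let $S=\{e\in A\mid e^2\le m\}$. For $e_1,e_2\in S$, put $e=e_1\vee(e_2\wedge e_1^*)$. By distributivity, $e\in S$. Moreover, $e^*\le e_1^*$ and
$$(e^*)^2e_2\le e^*(e_1^*\wedge e_2)\le e^*e\le m,$$
so $(e^*)^2\le e_1^*\wedge e_2^*$. Let $F$ be the filter generated by $h$ and all $e^*$ with $e\in S$. By the above, each element of $F$ lies above $(h\wedge e^*)^n$ for some $e\in S$ and $n\ge1$.

We claim that $m\in F$. If not, extend $F$ to a filter $U$ maximal among those omitting $m$, and let $u\notin U$. By maximality, $wu^k\le m$ for some $w\in U$ and $k\ge1$. Choose them with $k$ least. If $k\ge2$, then $e=wu^{k-1}$ is in $S$, so $e^*w\in U$. But $(e^*w)u^{k-1}\le m$, contrary to the choice of $k$. Hence $k=1$ and $u^*\in U$. Thus $U$ is an $m$-point containing $h$, a contradiction.

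Therefore $(h\wedge e^*)^n\le m$ for some $e\in S$ and $n\ge1$. Choose them with $n$ least, and suppose $n\ge4$. Let
$$v=h\wedge e^*,\qquad k=\lceil n/2\rceil,\qquad f=e\vee v^k .$$
Then $f^2=e^2\vee ev^k\vee v^{2k}\le m$, so $f\in S$. Further, $h\wedge f^*=v\wedge(v^k)^*$, whence
$$(h\wedge f^*)^{k+1}\le v^k(v^k)^*\le m .$$
As $k+1<n$, this is a contradiction. So $n\le3$.
\end{proof}

The case $m=0$, $h=1$ extends the criterion of \cite{HS} beyond chains. The general case is needed in Section~\ref{s:unif}.

\begin{theorem}\label{th:tau}
For an $\FLew$-algebra $\alg A$, the following are equivalent:
\begin{itemize}
\item[(1)] $\alg A$ is nonclassical;
\item[(2)] there is $p\in A$ with $\neg\neg p=p$, $\neg p\le p$ and $p^3=0$;
\item[(3)] $\tau\in\SAT(\alg A)$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (1). Then $\alg A$ has no homomorphism onto $\Bool$, and so no $0$-point. Lemma~\ref{l:halving} gives $e$ with $e^2=0$ and $(\neg e)^3=0$. Let $p=\neg e$. Then $\neg\neg p=p$, and $e\le p$ gives $\neg p\le p$. This proves (2). Clearly (2) implies (3), and (3) implies (1) since $\tau\notin\SAT(\Bool)$.
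\end{proof}

For a nontrivial variety $\Alg V$ of $\FLew$-algebras, let $\alg F_{\Alg V}$ be the quotient of the free algebra of $\Alg V$ on one generator $x$ by the filter generated by $\tau(x)$. For the variety of all $\FLew$-algebras we write just $\alg F$.

\begin{corollary}\label{cor:least}
$\SAT(\alg F_{\Alg V})=\SATmin(\Alg V)$. This is the least of the sets $\SAT(\alg A)$ for nonclassical $\alg A\in\Alg V$.
\end{corollary}

\begin{proof}
By Theorem~\ref{th:tau}, $\alg F_{\Alg V}$ is nonclassical and has a homomorphism to every nonclassical member of $\Alg V$.
\end{proof}

\section{Computations in finite chains}
\label{s:machines}

Fix a machine $M$. We construct an open formula $\Phi(y)$ saying that, near $y$, the algebra looks like a grid labelled by a run of $M$ that does not reject.

The \emph{labels} are the states of $M$ and four more symbols $\zero_1$, $\zero_2$, $\last_1$, $\last_2$. We identify them with the numbers $1,\dots,n$. The terms in this section and the next depend on a variable $a$, called the \emph{parameter}, which is usually not displayed. Once $a$ has a value in an algebra, we use the same symbol for a term and its value. Let
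\begin{align*}
m&=a\vee\neg(a^2), & c&=a\vee m^2,\\
s_0&=m, & s_{i+1}&=m\to as_i,\\
d&=s_{2n+5}, & b&=d\wedge(g_1\to g_3d),
\end{align*}
where $g_1=s_2$, $g_2=s_{2n+3}$ and $g_3=s_{2n+4}$. In every $\FLew$-algebra,
\begin{equation}\label{eq:basic}
m^2\le c\le m\qquad\mbox{and}\qquad b\le d .
\end{equation}
For each label $\lambda$ and for $k=1,2$, let
\begin{align*}
\ite(w,u,v)&=w^3u\vee\bigl(\neg(w^3)\bigr)v,\\
\kappa(y)&=m\to m\bigl((y\vee b)\wedge d\bigr),\\
\pi_\lambda(y)&=s_{2\lambda+1}\,y\to s_{2\lambda+2}\,y,\\
f_k(y)&=\kappa\bigl(\ite(\pi_{\last_k}(y),\ g_{k+1}\to g_ky,\ m\to g_ky)\bigr).
\end{align*}
In a $3$-nilpotent algebra, $\ite(w,u,v)$ equals $u$ if $w=1$ and $v$ otherwise. The term $\kappa$ is meant to project onto the grid, and $f_k$ to make one step in direction $k$.

Say that $y$ \emph{carries} $\lambda$ if $\pi_\lambda(y)=1$. Let $\Phi(y)$ be the Boolean combination of identities expressing the following conditions.
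\begin{itemize}
\item[(F1)] $m^3=0$ and $f_1(f_2(y))=f_2(f_1(y))$.
\item[(F2)] $\kappa(1)$ carries $q_0$, $\zero_1$ and $\zero_2$, and $y$ does not carry $q_{\rm rej}$.
\item[(F3)] For $k=1,2$, the element $y$ carries $\zero_k$ iff $f_{3-k}(y)$ does.
\item[(F4)] For each $q$ with instruction $\mathrm{inc}(k,q')$: if $y$ carries $q$, then $f_k(y)$ carries $q'$ but not $\zero_k$.
\item[(F5)] For each $q$ with instruction $\mathrm{dec}(k,q',q'')$: if $y$ carries $q$ and $\zero_k$, then $y$ carries $q'$; if $f_k(y)$ carries $q$ but not $\zero_k$, then $y$ carries $q''$.
\end{itemize}

\begin{lemma}\label{l:reject}
Assume $M$ rejects. For each $\FLew$-algebra $\alg A$ and each $a\in A$, there is $w\in A$ such that $\Phi(\kappa(w))$ fails.
\end{lemma}

\begin{proof}
Suppose $\Phi$ holds on the whole range of $\kappa$. This range is closed under $f_1$ and $f_2$, and they commute on it by (F1). So it contains elements $y(i_1,i_2)$, for all integers $i_1,i_2\ge0$, such that $y(0,0)=\kappa(1)$ and $f_k$ increments $i_k$. By (F3), whether $y(i_1,i_2)$ carries $\zero_k$ depends only on $i_k$. Call $i_k$ \emph{$k$-marked} if it does. By (F2), $0$ is $k$-marked.

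We claim that, for each configuration $(q,i_1,i_2)$ in the run of $M$, the element $y(i_1,i_2)$ carries $q$ and, for $k=1,2$, none of $1,\dots,i_k$ is $k$-marked. This holds initially by (F2). An increment preserves it by (F4). An instruction $\mathrm{dec}(k,q',q'')$ preserves it by the first part of (F5) if $i_k=0$. If $i_k>0$, then $i_k$ is not $k$-marked and the second part applies. Hence some $y(i_1,i_2)$ carries $q_{\rm rej}$, contrary to (F2).
\end{proof}

\begin{lemma}\label{l:accept}
Assume $M$ accepts. There are a finite $3$-nilpotent chain $\alg R$ and $a\in R\setminus\{1\}$ with the following properties, where $Y$ is the range of $\kappa$:
\begin{itemize}
\item[(1)] $m$ is the greatest element of $R\setminus\{1\}$;
\item[(2)] $\Phi(y)$ holds for each $y\in Y$;
\item[(3)] $cy<my$ and $c\to my=y$ for each $y\in Y$;
\item[(4)] if $w\in R$ and $cb\le mw\le md$, then $w\in Y$.
\end{itemize}
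\end{lemma}

\begin{proof}
Choose an integer $t>2n+1$ exceeding all counter values in the run of $M$. Let $D=\{2t^2,2t^2+1,\dots,3t^2-1\}$. We identify $2t^2+i_1+ti_2\in D$ with the cell $(i_1,i_2)$ of a $t\times t$ torus, where $0\le i_1,i_2<t$. Give this cell the label $q$ if $(q,i_1,i_2)$ occurs in the run, the label $\zero_k$ if $i_k=0$, and the label $\last_k$ if $i_k=t-1$. Put
$$I=\{0,\tfrac12\}\cup\{1,2,\dots,2n+1\}\cup\{t,t^2\}\cup D .$$
For $i,j\in I$, let $\omega(i,j)=i+j+1$ if, for some label $\lambda$, one of $i,j$ is $2\lambda$ and the other is a cell labelled $\lambda$. Otherwise let $\omega(i,j)=i+j$. The function $\omega$ is symmetric. It is nondecreasing in each argument, because the first case involves only integers $\ge2$, and the elements of $I$ from $1$ onwards are at least $1$ apart.

Let $R$ consist of $0$, $1$, elements $\uu_i$ for $i\in I$, and elements $\vv_l$ for $l$ in the range of $\omega$. Order it so that $0<\vv_l<\uu_i<1$ for all $i,l$, with both $\uu_i$ and $\vv_l$ strictly decreasing in the index. Let $1$ be the unit, let
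$$\uu_i\uu_j=\vv_{\omega(i,j)},$$
and let all other products of two elements of $R\setminus\{1\}$ be $0$. This operation is commutative and preserves the order. It is associative, since any product of three elements of $R\setminus\{1\}$ is $0$. We obtain a finite $3$-nilpotent chain $\alg R$.

Take $a=\uu_{1/2}$. Then $a^2=\vv_1$ and $\neg(a^2)=\uu_0$, so $m=\uu_0$ and $c=a$. This gives (1). The first case in the definition of $\omega$ does not arise when an argument is in $\{0,\frac12,1,t,t^2\}$. For $i,k$ in this set and $j\in I$, we therefore have
\begin{equation}\label{eq:res}
\uu_k\to\uu_i\uu_j=\uu_l,\qquad\mbox{where } l=\min\{l'\in I\mid l'\ge i+j-k\},
\end{equation}
whenever the minimum exists. By (\ref{eq:res}), the terms $s_0,s_1,\dots,s_{2n+5}$ list the first elements $\uu_i$ in order of increasing index. Hence
$$s_{i+1}=\uu_i\ \ (1\le i\le 2n+1),\qquad g_k=\uu_{t^{k-1}},\qquad d=\uu_{2t^2},\qquad b=\uu_{3t^2-1}.$$
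Also $m\to m\uu_j=\uu_j$. So $Y=\{\uu_j\mid j\in D\}$, the map $\kappa$ fixes $Y$ pointwise, and $\kappa(1)=d$ corresponds to the cell $(0,0)$.

Let $j\in D$. Then $\pi_\lambda(\uu_j)=\vv_{\omega(2\lambda,j)}\to\vv_{2\lambda+1+j}$, so $\uu_j$ carries $\lambda$ iff the cell $j$ is labelled $\lambda$. By (\ref{eq:res}), $f_k$ adds $t^{k-1}-t^k$ to the index $j$ if the cell is labelled $\last_k$, and adds $t^{k-1}$ otherwise. Thus $f_k$ increments $i_k$ modulo $t$. Conditions (F1)--(F3) follow at once. Condition (F4) holds because the counters stay below $t$, so no increment in the run wraps around. Condition (F5) holds because a step in direction $k$ that ends in a cell not labelled $\zero_k$ does not wrap around. This proves (2).

For $j\in D$ we have $c\uu_j=\vv_{j+1/2}<\vv_j=m\uu_j$. Since $j-\frac12\notin I$, equation (\ref{eq:res}) gives $c\to m\uu_j=\uu_j$. This proves (3). Finally, $cb=\vv_{3t^2-1/2}$ and $md=\vv_{2t^2}$, while $mw$ is $\vv_j$ for $w=\uu_j$ and is $m$ or $0$ for the other $w$. This proves (4).
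\end{proof}

\section{One parameter and one unknown}
\label{s:unif}

We now replace the failure of $\Phi$ by the solvability of an equation. The unknown has to hold two pieces of information: an element $y$ at which $\Phi$ fails modulo every $m$-point, and a witness to this, given by Lemma~\ref{l:halving}. We place the unknown between $cy$ and $my$, and let its position in that interval record the witness.

\begin{theorem}\label{th:param}
From a machine $M$ one can compute a term $\chi_M(a,x)$ such that:
\begin{itemize}
\item[(1)] if $M$ rejects, then $\forall a\,\exists x\,(\chi_M(a,x)\approx1)$ holds in every $\FLew$-algebra;
\item[(2)] if $M$ accepts, then there are a finite $3$-nilpotent chain $\alg R$ and $a\in R\setminus\{1\}$ such that $\chi_M(a,x)\ne1$ for all $x\in R$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\Phi$ using only conjunction and negation. Replace each identity $\varphi\approx\psi$ by $\varphi\equiv\psi$, conjunction by $\wedge$, and negation by the operation $u\mapsto(u\to m)$. This yields a term $\eta(y)$. In an algebra where $m$ is the greatest element distinct from $1$, we have $u\to m=1$ iff $u\ne1$. In such an algebra, therefore,
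\begin{equation}\label{eq:eta}
\eta(y)=1\quad\mbox{iff}\quad\Phi(y)\mbox{ holds.}
\end{equation}
Define
\begin{align*}
\theta(y)&=\eta(y)\wedge\bigl((my\to cy)\to m\bigr),\\
\delta(x)&=x\to m(m\to x),\\
\gamma(x)&=m(c\to x)\to x,
\end{align*}
and let $N$ be the number of occurrences of $y$ in $\theta$. Let $\chi_M\approx1$ be the equation expressing the system
\begin{gather}
cb\le x\le md, \tag{E1}\\
\delta(x)\to m\ \le\ \delta(x), \tag{E2}\\
\bigl(\gamma(x)^{N+1}\,\theta(c\to x)\bigr)^3\le m. \tag{E3}
\end{gather}

We first prove (2). Take $\alg R$ and $a$ from Lemma~\ref{l:accept}, and suppose $x$ satisfies (E1) and (E2). If $\delta(x)\le m$, the left-hand side of (E2) is $1$, which is impossible. So $\delta(x)=1$, that is, $x=my$ for $y=m\to x$. By (E1) and part (4) of that lemma, $y\in Y$. By part (3), $c\to x=y$, so $\gamma(x)=1$. By part (3) again, $my\to cy\le m$, and $\eta(y)=1$ by part (2) and (\ref{eq:eta}). Hence $\theta(c\to x)=1$, and (E3) fails.

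To prove (1), assume $M$ rejects. Let $\alg A$ be an $\FLew$-algebra and $a\in A$. We begin by finding $w\in A$ such that the set
$$X_w=\{U\mid U\mbox{ is an $m$-point and }\eta(\kappa(w))\in U\}$$
is empty. Each $X_w$ is closed in the compact space $2^A$, being defined by conditions each of which mentions finitely many elements of $A$. By (\ref{eq:eta}), an $m$-point $U$ is in $X_w$ iff $\Phi(\kappa(w/U))$ holds in $\alg A/U$ with parameter $a/U$. Lemma~\ref{l:reject}, applied to these quotients, gives $\bigcap_{w\in A}X_w=\emptyset$.

Given $w_1,w_2\in A$, let $w_3=\ite(\eta(\kappa(w_1)),w_2,w_1)$ and consider $U\in X_{w_3}$. By (F1), $m^3=0$ holds in $\alg A/U$, so this algebra is $3$-nilpotent. If $U\notin X_{w_1}$, then $w_3/U=w_1/U$, and so $U\notin X_{w_3}$, a contradiction. Hence $U\in X_{w_1}$. Then $w_3/U=w_2/U$, and so $U\in X_{w_2}$. Thus $X_{w_3}\subseteq X_{w_1}\cap X_{w_2}$. By compactness, some $X_w$ is empty.

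Fix such a $w$ and let $y=\kappa(w)$. Lemma~\ref{l:halving}, with $h=\eta(y)$, gives $e\in A$ such that, for $z=e\to m$,
\begin{equation}\label{eq:witness}
e\le z\qquad\mbox{and}\qquad(\eta(y)\wedge z)^3\le m .
\end{equation}
We show that the system is solved by
$$x=cy\vee zmy .$$

Let $\bar w=(w\vee b)\wedge d$, so that $y=m\to m\bar w$. Then $b\le\bar w\le y$ and $my=m\bar w\le md$. Moreover,
\begin{equation}\label{eq:closed}
m\to my=y .
\end{equation}
By (\ref{eq:basic}), $cy\le x\le my$. This gives (E1).

From $m(zy)\le x$ we get $zy\le m\to x$. Hence $zx\le zmy\le m(m\to x)$, that is, $z\le\delta(x)$. Together with $e\le z$, this gives
$$\delta(x)\to m\ \le\ e\to m\ =\ z\ \le\ \delta(x),$$
which is (E2).

For (E3), write $\gamma$ for $\gamma(x)$ and $y'$ for $c\to x$. Then $y\le y'$ and $\gamma my'\le x\le my$. By (\ref{eq:closed}), $\gamma y'\le y$. So Fact~\ref{f:lip} yields
\begin{equation}\label{eq:theta}
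\gamma^N\theta(y')\le\theta(y).
\end{equation}
Since $ez\le m$ and $m^2\le c$, we have $ex\le cy\vee m^2y=cy$. Consequently
$$e\gamma my\le e\gamma my'\le ex\le cy,$$
so $e\gamma\le my\to cy$. By the definition of $\theta$, this gives $e\gamma\,\theta(y)\le m$, that is, $\gamma\,\theta(y)\le z$. With (\ref{eq:theta}) we obtain
$$\gamma^{N+1}\theta(y')\le\gamma\,\theta(y)\le\eta(y)\wedge z,$$
and (E3) follows from (\ref{eq:witness}).
\end{proof}

\begin{corollary}\label{cor:unif}
Let $\Alg V$ be a variety of $\FLew$-algebras containing all finite $3$-nilpotent chains. It is undecidable whether, for a given term $\chi(a,x)$, there is a term $\sigma(a)$ such that $\chi(a,\sigma(a))\approx1$ holds in $\Alg V$.
\end{corollary}

\begin{proof}
If $M$ rejects, Theorem~\ref{th:param}(1), applied to the free algebra of $\Alg V$ on the generator $a$, provides such a term for $\chi_M$. If $M$ accepts, there is none by Theorem~\ref{th:param}(2). Use Fact~\ref{f:insep}.
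\end{proof}

\section{Eliminating the parameter}
\label{s:elim}

A satisfiability problem has no parameters, so the value of $a$ must be supplied by the algebra. We build from $\alg R$ a chain in which $a$ can be computed from \emph{every} solution of $\tau(x)\approx1$. These solutions form a copy of $\alg R$, so the same variable $x$ can also serve as the unknown.

\begin{lemma}\label{l:elim}
From a term $\chi(a,x)$ one can compute a classically unsatisfiable term $\psi(x)$ such that:
\begin{itemize}
\item[(1)] if $\forall a\,\exists x\,(\chi(a,x)\approx1)$ holds in every $\FLew$-algebra, then $\psi$ is satisfiable in every nonclassical $\FLew$-algebra;
\item[(2)] if there are a finite $3$-nilpotent chain $\alg R$ and $a\in R\setminus\{1\}$ such that $\chi(a,x)\ne1$ for all $x\in R$, then $\psi\notin\SAT(\alg T)$ for some finite nonclassical $3$-potent chain $\alg T$.
\end{itemize}
\end{lemma}

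\begin{proof}
Take a new variable $p$ and define
\begin{align*}
\alpha&=\neg p\to p^2, & \ell_0&=\neg p\vee p\alpha^3,\\
\ell&=\ell_0\vee\neg\ell_0, & \nu(w)&=p\to(pw\vee\ell).
\end{align*}
For any value of $p$ in any $\FLew$-algebra $\alg A$, the map $\nu$ is a nucleus. Indeed, it preserves the order and $w\le\nu(w)$. It is idempotent because $p\,\nu(w)\vee\ell=pw\vee\ell$. Finally, $pu\,\nu(w)\le u(pw\vee\ell)\le puw\vee\ell$.

In $\chi$, replace $0$ by $\nu(0)$ and apply $\nu$ to each product and each join. Then substitute $\nu(\alpha)$ for $a$ and $\nu(p\to x)$ for $x$. By Fact~\ref{f:nucleus}, the resulting term $\widehat\chi(p,x)$ satisfies
\begin{equation}\label{eq:rel}
\widehat\chi^{\,\alg A}(p,x)=\chi^{\alg A_\nu}\bigl(\nu(\alpha),\nu(p\to x)\bigr).
\end{equation}
Let $L\ge1$ bound the number of occurrences of $p$ in $\widehat\chi$, and define
$$\zeta(x)=\neg(x^2)\to\neg\neg x,\qquad
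\psi(x)=\tau(x)\wedge\bigl(\zeta(x)^L\to\widehat\chi(\neg\neg x,x)\bigr).$$
Since $\tau$ is classically unsatisfiable, so is $\psi$.

We prove (1). Let $\alg A$ be nonclassical and take $p$ from Theorem~\ref{th:tau}(2). We have $\neg p\le\ell_0\le p$, and therefore $\neg\ell_0\le\neg\neg p=p$. So $\ell\le p$. Also $\neg\ell\le\neg\ell_0\le\ell$. By assumption, there is $r$ in $\alg A_\nu$ with $\chi^{\alg A_\nu}(\nu(\alpha),r)=1$. Put
$$x=pr\vee\ell .$$
Then $p\to x=\nu(r)=r$, so $\widehat\chi(p,x)=1$ by (\ref{eq:rel}). From $\ell\le x\le p$ we get $\neg x\le\neg\ell\le x$ and $x^3=0$, so $\tau(x)=1$. Moreover $x^2p\le p^3=0$, and thus
$$\neg\neg x\le p\le\neg(x^2).$$
It follows that $\neg\neg x\to p=1$ and $\zeta(x)\le p\to\neg\neg x$. By Fact~\ref{f:lip},
$$\zeta(x)^L=\zeta(x)^L\,\widehat\chi(p,x)\le\widehat\chi(\neg\neg x,x).$$
Hence $\psi(x)=1$.

We prove (2). Let $T=(\{0,1,2\}\times R)\cup\{\bot\}$, with least element $\bot$, and with $(i,u)\le(j,v)$ iff either $i>j$, or $i=j$ and $u\le v$. Let $\bot$ be absorbing and put
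$$(i,u)(j,v)=\begin{cases}
\bot&\mbox{if } i+j\ge3,\\
(2,auv)&\mbox{if } i=j=1,\\
(i+j,uv)&\mbox{otherwise.}
\end{cases}$$
This operation is commutative and preserves the order, and its unit is the top element $(0,1)$. It is also associative. In either bracketing, the product of $(i,u)$, $(j,v)$ and $(k,w)$ is $\bot$ if $i+j+k\ge3$. If the sum is at most $2$, the product is $(2,auvw)$ when two of $i,j,k$ equal $1$, and $(i+j+k,uvw)$ otherwise. We obtain a finite chain $\alg T$. The cube of each element is $(0,1)$, $(0,0)$ or $\bot$, and these are idempotent, so $\alg T$ is $3$-potent.

In $\alg T$ we have
$$\neg(0,u)=\bot,\qquad\neg(1,u)=(2,1),\qquad\neg(2,u)=(1,1).$$
Hence $\tau(x)$ is the top element iff $x=(1,r)$ for some $r\in R$. In particular, $\alg T$ is nonclassical. Fix such an $x$. Then $\neg\neg x=\neg(x^2)=(1,1)$, so $\zeta(x)$ is the top element. For $p=(1,1)$, using $a^3=0$, we compute
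$$\alpha=(2,1)\to(2,a)=(0,a),\qquad \ell=\ell_0=(1,0),\qquad p\to x=(0,r).$$
The nucleus $\nu$ fixes each $(0,u)$ and sends all other elements to $(0,0)$. So $u\mapsto(0,u)$ is an isomorphism of $\alg R$ onto $\alg T_\nu$. By (\ref{eq:rel}), $\psi(x)=(0,\chi^{\alg R}(a,r))$, which is not the top element.
\end{proof}

Let $\psi_M$ be the term that Lemma~\ref{l:elim} assigns to the term $\chi_M$ of Theorem~\ref{th:param}. The two statements together give the main theorem.

\begin{theorem}\label{th:main}
From a machine $M$ one can compute a classically unsatisfiable term $\psi_M$ in one variable such that:
\begin{itemize}
\item[(1)] if $M$ rejects, then $\psi_M\in\SAT(\alg A)$ for every nonclassical $\FLew$-algebra $\alg A$;
\item[(2)] if $M$ accepts, then $\psi_M\notin\SAT(\alg T)$ for some finite nonclassical $3$-potent chain $\alg T$.
\end{itemize}
\end{theorem}

\section{Complexity of the set of tests}
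\label{s:cons}

Part (1) of Theorem~\ref{th:main} concerns all algebras and part (2) a very small class. So one reduction serves for every class in between.

\begin{theorem}\label{th:complexity}
Let $\Alg K$ be a class of $\FLew$-algebras containing all finite $3$-potent chains. Then $\SATmin(\Alg K)$, $\TEST(\Alg K)$ and their restrictions to terms in one variable are undecidable. Moreover:
\begin{itemize}
\item[(1)] if $\Alg K$ is the class of models of a first-order sentence, these sets are $\Sigma_1$-complete;
\item[(2)] if $\Alg K$ is the class of finite models of a first-order sentence, these sets are $\Pi_1$-complete.
\end{itemize}
\end{theorem}

\begin{proof}
Let $S$ be one of the four sets. By Theorem~\ref{th:main}, $\{M\mid\psi_M\in S\}$ contains all rejecting machines and no accepting one. By Theorem~\ref{th:tau}, $\varphi\in\SATmin(\Alg K)$ iff
$$\Alg K\models\exists x\,(\tau(x)\approx1)\Rightarrow\exists\bar y\,(\varphi(\bar y)\approx1).$$
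As $\SAT(\Bool)$ is decidable, $S$ is in $\Sigma_1$ in case (1) and in $\Pi_1$ in case (2). Now use Fact~\ref{f:insep}.
\end{proof}

Case (1) covers all $\FLew$-algebras, the MTL-algebras, the chains, and the $k$-potent members of each of these classes for any $k\ge3$. With Corollary~\ref{cor:least}, it gives the statement in the title.

\begin{corollary}\label{cor:F}
The least nonclassical satisfiability problem for $\FLew$-algebras, $\SAT(\alg F)$, is $\Sigma_1$-complete, already for terms in one variable.
\end{corollary}

It also follows that finite algebras do not suffice to verify a test.

\begin{corollary}
Some term in one variable is a test for the class of finite $\FLew$-algebras, but not for the class of $3$-potent chains.
\end{corollary}

\begin{proof}
Let $C_1$ and $C_2$ be the sets of machines $M$ such that $\psi_M$ is a test for the first and for the second class, respectively. Then $C_1$ is in $\Pi_1$ and $C_2$ is in $\Sigma_1$. Suppose $C_1\subseteq C_2$. Enumerating $C_2$ and the complement of $C_1$ in parallel gives a decidable set $C$ with $C_1\subseteq C\subseteq C_2$. By Theorem~\ref{th:main}, this contradicts Fact~\ref{f:insep}.
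\end{proof}

The number of variables in these results is the least possible, since a term without variables can be evaluated in $\Bool$. The same is true of the potency.

\begin{theorem}\label{th:2potent}
Let $\Alg K$ be a class of $2$-potent $\FLew$-algebras containing $\Bool$ and the three-element MV-chain $\Lthree$. Then $\SATmin(\Alg K)=\SAT(\Lthree)$. This set is $\NP$-complete, and $\TEST(\Alg K)$ is decidable.
\end{theorem}

\begin{proof}
Let $\alg A\in\Alg K$ be nontrivial and nonclassical, and take $p$ from Theorem~\ref{th:tau}(2). Then $p^2=p^3=0$, so $p\le\neg p\le p$. Hence $\{0,p,1\}$ is a subalgebra isomorphic to $\Lthree$, and $\SAT(\Lthree)\subseteq\SAT(\alg A)$. As $\Lthree$ is itself nonclassical, the equality follows. The set $\SAT(\Lthree)$ is in $\NP$ because $\Lthree$ is finite, and it is $\NP$-hard like the satisfiability problem of every nontrivial $\FLew$-algebra (see \cite[Theorem~3.5]{HS}).
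\end{proof}

\begin{remark}{\rm
The other end of the inclusion order behaves differently. It is asked in \cite{HS} whether there is a greatest set $\SAT(\alg A)$ with $\alg A$ nontrivial. Known results imply that there is one, and that it is decidable. Let $G$ be the set of terms satisfiable in some nontrivial $\FLew$-algebra. The variety of $\FLew$-algebras has the amalgamation property \cite[Chapter~5]{GJKO}. Amalgamating over $\Bool$, any finitely many nontrivial algebras embed into a common one. By compactness, $G=\SAT(\alg A)$ for a nontrivial $\alg A$. Further, $\varphi\in G$ iff the quasi-identity $\varphi\approx1\Rightarrow0\approx1$ fails in some $\FLew$-algebra, which is decidable by \cite{BvA}.
}\end{remark}

\section{Conclusion and further research}

The criterion of Hanikov\'a and Savick\'y holds in all $\FLew$-algebras, but no algorithm recognizes the terms that give an equivalent criterion, even for one variable and finite $3$-potent chains. The undecidability that they obtained by counting is thus present already at the first step above Boolean satisfiability. Among $k$-potent algebras, the least nonclassical satisfiability problem is $\NP$-complete for $k=2$ and $\Sigma_1$-complete for each $k\ge3$.

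Two features of the proof limit its scope. The chain $\alg T$ is far from involutive, since the parameter is recovered by a double negation that collapses a whole interval. Also, the lattice operations are used throughout, beginning with Lemma~\ref{l:halving}.

\bigskip
\noindent{\bf Unsolved problems.}
\begin{itemize}
\item Is the least nonclassical satisfiability problem for involutive $\FLew$-algebras decidable?
\item Is the restriction of $\SAT(\alg F)$ to terms in the language $\{\cdot,\to,0\}$ decidable?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AU} P.~Aglian\`o and S.~Ugolini. Projectivity in (bounded) integral residuated lattices. arXiv:2008.13181, 2020.

\bibitem{BvA} W.~J. Blok and C.~J. van Alten. The finite embeddability property for residuated lattices, pocrims and BCK-algebras. \emph{Algebra Universalis}, 48:253--271, 2002.

\bibitem{Burris} S.~Burris. Discriminator varieties and symbolic computation. \emph{Journal of Symbolic Computation}, 13:175--207, 1992.

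\bibitem{GJKO} N.~Galatos, P.~Jipsen, T.~Kowalski, and H.~Ono. \emph{Residuated Lattices: An Algebraic Glimpse at Substructural Logics}. Elsevier, 2007.

\bibitem{GSJ} N.~Galatos and G.~St.~John. Most simple extensions of $\mathrm{FL_e}$ are undecidable. arXiv:2005.00645, 2020.

\bibitem{GK} Yu.~Sh. Gurevich and I.~O. Koryakov. Remarks on Berger's paper on the domino problem. \emph{Siberian Mathematical Journal}, 13:319--321, 1972.

\bibitem{HJ} Z.~Hanikov\'a and F.~Jankovec. Satisfiability in {\L}ukasiewicz logic and its unbounded relative. arXiv:2601.00817, 2026.

\bibitem{HS} Z.~Hanikov\'a and P.~Savick\'y. Term satisfiability in $\FLew$-algebras. \emph{Theoretical Computer Science}, 631:1--15, 2016. arXiv:1501.02250.

\bibitem{McKenzie} R.~McKenzie. On spectra, and the negative solution of the decision problem for identities having a finite nontrivial model. \emph{Journal of Symbolic Logic}, 40:186--196, 1975.

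\bibitem{Minsky} M.~L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{Mundici} D.~Mundici. Satisfiability in many-valued sentential logic is NP-complete. \emph{Theoretical Computer Science}, 52:145--153, 1987.

\bibitem{Pawlowski} P.~Pawlowski. Unification for modal logic K is undecidable. A short note. arXiv:2612.01898, 2026.

\bibitem{Rogers} H.~Rogers. \emph{Theory of Recursive Functions and Effective Computability}. McGraw-Hill, 1967.

\bibitem{Rybakov} V.~V. Rybakov. Rules of inference with parameters for intuitionistic logic. \emph{Journal of Symbolic Logic}, 57:912--923, 1992.

\bibitem{Tanaka} H.~Tanaka. Tower-complete problems in contraction-free substructural logics. arXiv:2201.02496, 2022.

\bibitem{WZ} F.~Wolter and M.~Zakharyaschev. Undecidability of the unification and admissibility problems for modal and description logics. \emph{ACM Transactions on Computational Logic}, 9(4), 2008.

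\end{thebibliography}

\end{document}
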